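# A Short and Sharp Proof of the Information Bound for Concept Policies

Claude

*Autonomous unpublished manuscript*

**Abstract**—An agent that acts on discrete concepts discards part of what it observes. Gomez, Quijano, and Giraldo bound the square of the resulting regret by a constant times a conditional mutual information. We give a short proof of a sharp form of their theorem. A policy loses nothing until it takes an action that the optimal policy never takes, and one use of Jensen's inequality controls the probability of that event. The theorem as printed is false for general rewards, and we give a counterexample. Our proof yields the printed inequality with the square removed, the squared inequality with its smallest valid constant, and the printed inequality itself for exactly those reward scales and discount factors for which it always holds.

**Index Terms**—Reinforcement Learning, State Abstraction, Imitation Learning, Mutual Information.

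## 1 Introduction

Anyone who follows a rule of thumb treats many different situations as if they were one. This makes decisions easier to learn, but it has a price when those situations call for different actions. In reinforcement learning, the price of such a state abstraction has been studied as a trade-off between compression and performance [2]. Gomez, Quijano, and Giraldo [1] call the abstract states *concepts*. Their main theorem bounds the regret of acting on concepts by the information that the state still carries about the optimal action once the concept and the task are known.

The usual route to bounds of this kind estimates the distance between two visitation distributions and then applies Pinsker's inequality. The distance can be estimated by perturbing the Markov chain [3], or by combining the chain rule, joint convexity, and data processing for the Kullback-Leibler divergence [4, Lemma A.1]. One can also compare whole trajectories [5], stopped at a random time in the discounted case [6]. These arguments make no use of the optimality of the policy being imitated.

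A second line of work charges the loss to the first mistake of the learner. This is classical for deterministic experts [7], and a variance-dependent analysis treats stochastic experts at the cost of a logarithmic factor [8]. The closest idea to ours is due to Joshi *et al.* [9]. In one-step problems, they bound the loss relative to an optimal demonstrator by the probability of leaving its support, and also by a squared Hellinger distance. We carry the support idea over to discounted problems, where it removes the need for any inequality between divergences.

This note makes three contributions. First, we prove the information bound from Bellman's equation and Jensen's inequality alone. Second, the same argument gives a stronger bound, linear in the information. And third, one family of examples attains the bound, which determines the best constants and shows exactly when the printed one fails. Complete proofs are in Section 3 and in the Supplementary Material that follows the Conclusions.

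## 2 Regret of Concept Policies

### 2.1 Tasks, concepts, and information

Consider a contextual Markov decision process (CMDP) with finite sets of states, actions, and tasks, a reward $r(s,a,c)$ that is not identically zero, transitions $T(s'|s,a,c)$, and a discount factor $\gamma\in[0,1)$. A task $C\sim p_C$ and a state $S_0\sim p_{S_0}(\cdot|C)$ are drawn at the start. At each time $t$, a classifier draws a concept $S_{\phi,t}\sim\phi(\cdot|S_t)$ from a finite set. The agent observes $X_t=(S_t,S_{\phi,t},C)$ and draws $A_t\sim\pi(\cdot|X_t)$. We fix any maximizer $\pi^*$, possibly stochastic, of the return
$$R(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\, r(S_t,A_t,C),$$
and write $\operatorname{regret}(\pi)=R(\pi^*)-R(\pi)$.

Variables without a time index, $X=(S,S_\phi,C)$ and $A$, follow the discounted distribution of the optimal agent:
$$p(x,a)=\sum_{t\ge0}w_t\Pr\nolimits_{\pi^*}(X_t=x,A_t=a),\qquad w_t=(1-\gamma)\gamma^t .$$
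With natural logarithms, the expected divergence of a policy from $\pi^*$ is
$$K(\pi)=\mathbb E\,\mathcal D_{KL}\big(\pi^*(\cdot|X)\,\|\,\pi(\cdot|X)\big)=\mathbb E\log\frac{\pi^*(A|X)}{\pi(A|X)} .$$

A *concept policy* $\pi_\phi$ is one that depends only on $(s_\phi,c)$. An example is the *marginal policy*
$$\pi_\phi^*(a|s_\phi,c)=p(a|s_\phi,c)=\sum_s\pi^*(a|s,s_\phi,c)\,p(s|s_\phi,c),$$
which is defined arbitrarily where $p(s_\phi,c)=0$. We abbreviate
$$I=I(A:S|S_\phi,C),\qquad B=\frac{2\|r\|_\infty}{1-\gamma},\qquad F=\frac{2\|r\|_\infty}{(1-\gamma)^2}.$$

Theorem 1 of [1] asserts that $\pi_\phi^*$ minimizes the bound $F\,K(\pi_\phi)$ among concept policies, and that
$$\operatorname{regret}(\pi_\phi^*)^2\le F\,I\le F\,K(\pi_\phi)\qquad\text{for all }\pi_\phi. \tag{1}$$
The first inequality cannot hold in general. Multiplying the rewards by $\lambda>0$ multiplies its left side by $\lambda^2$ and its right side only by $\lambda$. Either the square or the constant has to change, and we prove the best version of both repairs.

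### 2.2 Optimal behavior as a set of allowed histories

Imagine that you are crossing a mountain range and know the habits of a perfect guide. At some junctions she tosses a coin to choose between two trails. Since she is perfect, both trails must be equally good, and you may toss a different coin at no cost. You can only lose by entering a trail that she never uses. So there is no need to reproduce how often she visits each place. It is enough to know how likely you are to stay on a route that she could have taken.

The same reasoning applies to any CMDP. The probability of staying on a route allowed by $\pi^*$ is the mean of a likelihood ratio, while $K(\pi)$ measures the mean of its logarithm. Jensen's inequality compares the two.

### 2.3 Mutual information controls the regret linearly

**Lemma 1:** *Every policy $\pi$ satisfies*
$$\operatorname{regret}(\pi)\le B\big(1-e^{-K(\pi)/(1-\gamma)}\big).$$

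In words, $B$ is the most that an agent can lose, and the exponential is the share of it that is guaranteed to be kept. The main theorem follows by choosing the concept policy with the smallest divergence. To state it, let
$$\kappa=\max_{u>0}\frac{(1-e^{-u})^2}{u}\approx0.407,\qquad G=\kappa BF=\frac{4\kappa\,\|r\|_\infty^2}{(1-\gamma)^3}.$$

**Theorem 1:** *The marginal policy minimizes $K$ among concept policies, and $K(\pi_\phi^*)=I$. Moreover, for every concept policy $\pi_\phi$,*
$$\operatorname{regret}(\pi_\phi^*)\le B\big(1-e^{-I/(1-\gamma)}\big)\le F\,I\le F\,K(\pi_\phi), \tag{2}$$
$$\operatorname{regret}(\pi_\phi^*)^2\le G\,I\le G\,K(\pi_\phi). \tag{3}$$

Inequality (2) keeps the constant of [1] and removes the square. It therefore implies (1), and improves on it, whenever the regret is at most one. Inequality (3) keeps the square and corrects the constant. The next result shows that neither can be improved.

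**Theorem 2:** *For every $\gamma\in[0,1)$, $\rho>0$, and integers $1\le k<n$, there are a CMDP with $\|r\|_\infty=\rho$, a classifier, and an optimal policy such that $I=(1-\gamma)\log(n/k)$ and every concept policy has regret exactly $B(1-e^{-I/(1-\gamma)})$. In particular, $F$ in (2) and $G$ in (3) are the smallest constants that depend only on $\gamma$ and $\|r\|_\infty$.*

**Corollary 1:** *Fix $\gamma$ and $\rho>0$. Inequality (1) holds for all CMDPs with discount $\gamma$ and $\|r\|_\infty=\rho$, all classifiers, and all optimal policies if and only if $2\kappa\rho\le1-\gamma$.*

For instance, the printed theorem is correct under the normalization $\|r\|_\infty\le1-\gamma$, which keeps all returns in $[-1,1]$.

## 3 Examples

### 3.1 Task and classifier

We prove Theorem 2 with a single task in which one decision settles all rewards. There are $n$ equally likely starting states and $n$ actions, both indexed by the integers modulo $n$. There are also two absorbing states, $+$ and $-$.

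**Rewards:** Action $a$ is *right* in starting state $i$ if $a-i\in\{0,\dots,k-1\}$ modulo $n$. A right action pays $\rho$ and leads to $+$. Any other action pays $-\rho$ and leads to $-$. Every action pays $\rho$ in $+$ and $-\rho$ in $-$.

**Concepts:** The starting states share one concept, and the absorbing states share another.

**Optimal policy:** We let $\pi^*$ be uniform over the right actions in each starting state, and let it take action $0$ in the absorbing states. It always receives $\rho$, so it is optimal.

### 3.2 Results

Each action is right in exactly $k$ starting states. Every concept policy thus succeeds with probability $k/n$ and has regret $B(1-k/n)$.

The first concept has discounted probability $1-\gamma$. There, $\pi^*$ is uniform on $k$ actions and $\pi_\phi^*$ is uniform on $n$. On the second concept the two policies agree. Hence $I=(1-\gamma)u$ with $u=\log(n/k)$, and
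$$\frac{\operatorname{regret}}{I}=F\,\frac{1-e^{-u}}{u},\qquad\frac{\operatorname{regret}^2}{I}=BF\,\frac{(1-e^{-u})^2}{u}.$$
The numbers $\log(n/k)$ are dense in $(0,\infty)$, so the suprema of these ratios are $F$ and $G$. This proves Theorem 2. ∎

For a concrete counterexample to (1), take $n=2$, $k=1$, $\rho=1$, and $\gamma=0.9$. The squared regret is $100$, whereas $F\,I=20\log2<14$. Replacing the rewards $-1$ by $0$ leaves $F\,I$ unchanged and gives squared regret $25$, so nonnegative rewards do not restore (1).

## 4 Discussion

The proofs of [1] are in a supplement that we have not seen, and our remarks concern the statement in its arXiv version. We therefore compare with the published methods. For the squared regret, the perturbation argument of [3] gives the constant $8\|r\|_\infty^2/(1-\gamma)^4$. The shortest alternatives we know combine Pinsker's inequality with the divergence bound of [4] or with a stopped-trajectory computation. Both give $2\|r\|_\infty^2/(1-\gamma)^3$, which is larger than $G$, and neither gives (2). Our argument needs no Pinsker inequality, no data processing, and no estimate between visitation distributions. In their place it uses the optimality of $\pi^*$, which the theorem already assumes. Unlike those methods, it does not apply to a suboptimal expert.

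The individual ingredients are not new. Besides the support and first-mistake ideas of [7], [9], we use Bellman's equation [10], the telescoping identity behind the performance difference lemma [11], and a coupling of policies like that in [12]. The Jensen step is the fact that the Rényi divergence of order zero is at most the Kullback-Leibler divergence [13]. That a marginal minimizes an average divergence is a textbook identity [14]. What we add is their combination into Lemma 1, the correction of (1), and the exact constants, none of which we have found in earlier work.

Finally, the marginal policy is optimal for the bound, and not necessarily for the regret. If the two starting states of the counterexample have probabilities $2/3$ and $1/3$, it succeeds with probability $5/9$, while a constant action succeeds with probability $2/3$.

## 5 Conclusions

The regret of the marginal concept policy is at most $F\cdot I(A:S|S_\phi,C)$. The proof only has to estimate how often the agent leaves the histories that the optimal policy allows. It also gives the squared bound with its best constant. Although the printed inequality needs a correction, the objective proposed in [1] is thus justified by a stronger guarantee than the one first claimed.

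## Supplementary Material

### A. Bellman's criterion

We use one standard fact: *if $\pi'(a|x)>0$ only where $\pi^*(a|x)>0$, then $\pi'$ is optimal.*

For completeness, recall that a finite discounted problem has a function $V$ that solves Bellman's equation [10, Ch. 6]. That is, the gap
$$g(s,a,c)=V(s,c)-r(s,a,c)-\gamma\sum_{s'}T(s'|s,a,c)V(s',c)$$
satisfies $\min_a g(s,a,c)=0$ for all $(s,c)$. Telescoping gives, for every policy,
$$\mathbb E\,V(S_0,C)-R(\pi)=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\,g(S_t,A_t,C).$$
The right side is nonnegative, and it is zero for a policy that always takes an action of zero gap. So a policy is optimal exactly when $\gamma^tg(S_t,A_t,C)=0$ on every finite history that it can generate. Every history that $\pi'$ can generate is one that $\pi^*$ can generate, and the fact follows.

### B. Proof of Lemma 1

The regret never exceeds $B$, so we may assume $K(\pi)<\infty$. Terms with $w_t=0$ are omitted from the sums.

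**Repair the policy.** Let $\pi'$ draw an action from $\pi$ and, if $\pi^*$ gives that action probability zero, redraw it from $\pi^*$. By Part A, $\pi'$ is optimal. Run $\pi$ and $\pi'$ together, with identical histories until the first redraw. Let $q_t$ be the probability of no redraw at times $0,\dots,t$. The two rewards at time $t$ agree on that event and otherwise differ by at most $2\|r\|_\infty$. Hence
$$\operatorname{regret}(\pi)=R(\pi')-R(\pi)\le B\Big(1-\sum_t w_tq_t\Big). \tag{4}$$

**Apply Jensen's inequality.** There is no redraw through time $t$ exactly when the history $(X_0,A_0,\dots,X_t,A_t)$ generated by $\pi$ is possible under $\pi^*$. The probabilities of such a history under $\pi$ and $\pi^*$ differ only in the action factors, so their ratio is
$$L_t=\prod_{j=0}^t\frac{\pi(A_j|X_j)}{\pi^*(A_j|X_j)} .$$
Summing over these histories gives $q_t=\mathbb E_{\pi^*}L_t$. Since $\sum_{t\ge j}w_t=\gamma^j$, concavity of the logarithm gives
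$$\log\sum_t w_tq_t\ \ge\ \sum_t w_t\,\mathbb E_{\pi^*}\log L_t\ =\ \sum_j\gamma^j\,\mathbb E_{\pi^*}\log\frac{\pi(A_j|X_j)}{\pi^*(A_j|X_j)}\ =\ -\frac{K(\pi)}{1-\gamma}.$$
The sums can be exchanged because $\log(\pi/\pi^*)$ is bounded on the finite support of $p$ when $K(\pi)<\infty$. Substituting in (4) proves the lemma. ∎

### C. Proof of Theorem 1

The law of $A$ is $\pi^*$ given $(S,S_\phi,C)$, and it is $\pi_\phi^*$ given $(S_\phi,C)$. So $K(\pi_\phi^*)=I$ by the definition of conditional mutual information. For any concept policy,
$$K(\pi_\phi)=I+\mathbb E\log\frac{\pi_\phi^*(A|S_\phi,C)}{\pi_\phi(A|S_\phi,C)}=I+\mathbb E\,\mathcal D_{KL}(\pi_\phi^*\,\|\,\pi_\phi)\ge I .$$
Now apply Lemma 1 to $\pi_\phi^*$ and put $u=I/(1-\gamma)$. The inequality $1-e^{-u}\le u$ gives (2), and $(1-e^{-u})^2\le\kappa u$ gives (3). ∎

### D. Proof of Corollary 1

By Theorems 1 and 2, inequality (1) holds throughout the class exactly when $G\le F$. This is the condition $\kappa B\le1$, that is, $2\kappa\rho\le1-\gamma$. It is satisfied when $\rho\le1-\gamma$ because $\kappa\le1/2$. Indeed, by the Cauchy-Schwarz inequality,
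$$(1-e^{-u})^2=\Big(\int_0^ue^{-v}\,dv\Big)^2\le u\int_0^ue^{-2v}\,dv\le\frac u2 .\qquad∎$$
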